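# The critical depth of PAC-Bayes risk certificates for neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes certificates with data-free priors are observed to become vacuous as networks get deeper. This paper determines the depth at which this happens for ReLU networks of width $N$ and depth $D$ with a Gaussian prior centred at a random initialization. Every posterior with independent layers, Gaussian or not, needs a KL divergence of about $\min\{\lambda^{-D},ND\}$ to beat random guessing by a constant margin, on any data set. Here $\lambda<1$ is an explicit function of the prior variance. On linearly separable data, a shift of the prior mean matches the exponent of the first term, and matches the second term up to a factor $\log N$. Consequently, large networks have a sharp critical depth $\log n/\log(1/\lambda)$, where $n$ is the sample size. Beyond it, even the globally optimal certificate is vacuous. In deep networks of smaller width, a barrier separates the prior from every non-vacuous posterior. Posteriors that couple the layers can be exponentially cheaper.

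## 1 Introduction

The usual way to certify a neural network is to centre a Gaussian prior at the random initialization and minimize a PAC-Bayes bound over a family of posteriors (Dziugaite and Roy, 2017; Pérez-Ortiz et al., 2021). García-Pérez, Parrado-Hernández and Shawe-Taylor (2025) improve the optimization step and obtain non-vacuous certificates on CIFAR-10, but only for shallow models. In their experiments, thirty times more parameters at the same depth change the certificate little. One extra layer makes two of their three objectives return zero KL divergence, and networks with nine or more layers give vacuous bounds. They suggest that the KL term pays for the extrinsic dimension of the model, and that depth makes this worse. It has been unclear whether the failure lies with the optimizer, the posterior family or the PAC-Bayes theorem, and at what depth it must occur.

The closest theoretical result is due to Coker et al. (2022). For odd activations, zero-mean priors and diagonal Gaussian posteriors, they bound the change of the predictive mean by a multiple of $\mathrm{KL}^{(D+1)/2}/\sqrt N$. That bound weakens with depth, and it covers neither ReLU nor a prior centred at the initialization. Pitas (2020) finds empirically that this centring is the main source of non-vacuous bounds, and recommends richer posteriors. Farquhar et al. (2020) argue that depth makes factorized posteriors less restrictive. Picard-Weibel et al. (2025) give necessary conditions on the prior for a good certificate with unrestricted posteriors. The number of neurons appears in an upper bound of Buzaglo et al. (2024) for quantized networks.

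The constant $\lambda$ comes from signal propagation theory. It is the slope at the fixed point of the correlation map of a noisy rectifier network (Schoenholz et al., 2017; Pretorius et al., 2018). That theory describes untrained networks of infinite width. Bounds on information decay in noisy circuits (Evans and Schulman, 1999; Zhou et al., 2021) take the noise as given. A PAC-Bayes posterior, however, is chosen after seeing both the initialization and the data, and it may reshape the noise.

The contributions of this paper are:

- A lower bound on the KL divergence of every useful posterior with independent layers, valid at finite width and for every sample.
- Nearly matching upper bounds, which locate the critical depth with its exact constant.
- A barrier theorem for the minimization of certificates in deep networks.

## 2 Risk certificates for deep networks

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be a sample of unit vectors $x_i\in\mathbb R^d$, $d\ge2$, with labels $y_i\in\{-1,1\}$. We assume that $n\ge8$ and that both labels occur. A score $f$ has loss $\mathbf 1\{yf(x)\le0\}$, so a zero output counts as an error. The true and empirical risks of a distribution $Q$ over scores are $L(Q)$ and $\hat L_S(Q)$. We write $\mathrm{kl}$ for the KL divergence between Bernoulli laws.

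**Theorem 2.1** (Langford and Seeger, 2001; Maurer, 2004). *If $S$ is i.i.d. and the prior $Q_0$ is independent of $S$, then with probability at least $1-\delta$, every $Q$ satisfies*
$$L(Q)\le \mathrm{Cert}(Q):=\sup\{q:\mathrm{kl}(\hat L_S(Q)\|q)\le K\},\qquad K:=\frac{\mathrm{KL}(Q\|Q_0)+\log(2\sqrt n/\delta)}{n}.$$

Closed-form relaxations are at least as large as $\mathrm{Cert}(Q)$, so the lower bounds below apply to them too.

### 2.1 The network and its prior

With $\phi(z)=\max(z,0)$, the network is
$$f_W(x)=W_{D+1}\,\phi(W_D\cdots\phi(W_1x)).$$
It has $D$ hidden layers of width $N$ and a scalar output. Throughout, $1\le D\le e^{\sqrt N}$.

The prior is $W_l=M_l+G_l$. The centre $M_l$ is drawn once, with i.i.d. $\mathcal N(0,\sigma_l^2/\tau)$ entries, and the noise $G_l$ has i.i.d. $\mathcal N(0,\sigma_l^2)$ entries. Thus $\tau>0$ is the ratio of the prior variance to the initialization variance. Rescaling a layer changes neither predictions nor divergences, so we set $\sigma_l=1$.

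A posterior is **layerwise** if $W_1,\dots,W_{D+1}$ are independent under it. The law of each layer is arbitrary and may depend on $S$ and on all of $M$. This includes diagonal Gaussians, Kronecker-factored Gaussians and per-layer normalizing flows.

Define $\theta\in(0,\pi/2)$ and $\lambda\in(0,1)$ by
$$\tan\theta-\theta=\pi\tau,\qquad \lambda=\frac{1-\theta/\pi}{1+\tau}.\tag{1}$$

### 2.2 Vacuous certificates

Let $p_0\le1/2$ be the frequency of the rarer label, which is the empirical risk of the best constant classifier. A certificate is **vacuous** if it is at least $p_0$. If $\mathrm{err}_\pm(Q)$ are the empirical risks on the two classes, the **advantage** of $Q$ is
$$\mathrm{Adv}(Q)=1-\mathrm{err}_+(Q)-\mathrm{err}_-(Q).$$
We have $\hat L_S(Q)\ge p_0(1-\mathrm{Adv}(Q))$. So when $\hat L_S(Q)<p_0$, the inequality $\mathrm{kl}(p\|q)\le(q-p)^2/(q(1-q))$ gives $\mathrm{kl}(\hat L_S(Q)\|p_0)\le\mathrm{Adv}(Q)^2$. Hence
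$$\mathrm{Adv}(Q)\le\sqrt K\quad\Longrightarrow\quad \mathrm{Cert}(Q)\text{ is vacuous.}\tag{2}$$

In each statement below, $c,C>0$ depend only on the parameters declared fixed, and $N$ is assumed to exceed a constant that depends only on those parameters.

## 3 The critical depth

The first result bounds the advantage that a given KL divergence can buy.

**Theorem 3.1.** *Fix $\tau>0$ and $\varepsilon\in(0,1-\lambda)$. For every sample and every $\eta\in(0,1)$, with probability at least $1-\eta-e^{-cN}$ over $M$, all layerwise posteriors satisfy*
$$\mathrm{Adv}(Q)\le\sqrt{\frac{\mathrm{KL}(Q\|Q_0)+\log(2/\eta)}{k_*}},\qquad k_*=c\,\min\Big\{(\lambda+\varepsilon)^{-D},\ N+\frac{ND}{\log N}\Big\}.$$

*Proof.* See Appendix A. ∎

Both terms in the minimum are needed, and the simplest Gaussian posteriors nearly attain them.

**Theorem 3.2.** *Fix $\tau,\gamma>0$, $d$, $\varepsilon\in(0,\lambda)$ and $\eta\in(0,1)$. Suppose that a unit vector $w$ satisfies $y_i\,w\cdot x_i\ge\gamma$ for all $i$. With probability at least $1-\eta$ over $M$, some translate $Q$ of the prior has $\mathrm{err}_\pm(Q)\le\eta$ and*
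$$\mathrm{KL}(Q\|Q_0)\le C\min\{(\lambda-\varepsilon)^{-D},\ ND\}.$$

*Proof.* See Appendix A. ∎

On such data, as $N,D\to\infty$, the smallest divergence of an accurate layerwise posterior therefore has logarithm
$$(1+o(1))\min\{D\log(1/\lambda),\ \log(ND)\}.$$
This gives a precise form to the suggestion of García-Pérez et al. (2025). There is an extrinsic cost, and it is paid even for a linear rule. It grows exponentially with depth and then levels off near the number of neurons, well below the number of weights.

**Corollary 3.3.** *Fix $\tau>0$ and $\delta,\varepsilon\in(0,1)$, and put*
$$D_*=\frac{\log n}{\log(1/\lambda)}.$$
*The following hold for all sufficiently large $n$.*

*(a) Let $D\ge(1+\varepsilon)D_*$ and $N+ND/\log N\ge Cn$. For every sample, with probability at least $1-\delta/\sqrt n-e^{-cN}$ over $M$, every layerwise posterior has a vacuous certificate.*

*(b) Let $D\le(1-\varepsilon)D_*$, with $\gamma,d,\eta$ also fixed. For every sample as in Theorem 3.2, with probability at least $1-\eta$ over $M$, some translate of the prior has $\mathrm{Cert}(Q)\le2\eta$.*

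*Proof.* For (a), apply Theorem 3.1 with $\eta=\delta/\sqrt n$ and a tolerance small enough that $k_*\ge n$, and use (2). For (b), Theorem 3.2 with a small tolerance gives $\mathrm{KL}(Q\|Q_0)\le Cn^{1-c}$. Pinsker's inequality then gives $\mathrm{Cert}(Q)\le\eta+\sqrt{K/2}\le2\eta$. ∎

Part (a) concerns the global optimum. It is unaffected by the surrogate loss, the weight given to the KL term, or the covariance structure within a layer. The independence assumption, on the other hand, cannot be dropped from Theorem 3.1.

**Proposition 3.4.** *Fix $\tau>0$ and $\eta\in(0,1)$. Suppose that the sample consists of copies of two orthogonal inputs with opposite labels. With probability at least $1-\eta$ over $M$, some posterior has zero empirical risk and $\mathrm{KL}(Q\|Q_0)\le CD$.*

*Proof.* See Appendix A. ∎

## 4 Optimizing certificates in deep networks

When $ND$ is much smaller than $n$, Theorem 3.2 shows that good certificates can exist beyond the critical depth. They may still be unreachable by descent, because the advantage is negligible on a large ball around the prior.

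**Theorem 4.1.** *Fix $\tau>0$. There is a constant $C_0$ with the following property. If $s:=\lfloor D/(C_0\log N)\rfloor\ge1$, then with probability at least $1-e^{-cN}$ over $M$, simultaneously for all samples and all layerwise posteriors,*
$$\mathrm{Adv}(Q)\le\left(\frac{C_0\,(\mathrm{KL}(Q\|Q_0)+s)}{Ns}\right)^{s/4}.$$

*Proof.* See Appendix A. ∎

**Corollary 4.2.** *On the event of Theorem 4.1, let $p_0=1/2$ and suppose that $k_1:=s\,(Nn^{-2/s}/C_0-1)\ge8$. Consider a path of layerwise posteriors from $Q_0$ to a non-vacuous posterior, along which the KL divergence is continuous. The path contains a posterior with*
$$\mathrm{Cert}(Q)\ge\frac12+\frac14\min\Big\{1,\sqrt{k_1/n}\Big\}.$$

*Proof.* If $\mathrm{KL}(Q\|Q_0)\le k_1$, then $\mathrm{Adv}(Q)\le n^{-1/2}$ and the certificate is vacuous by (2). So the path contains a posterior with divergence exactly $k_1$. Its empirical risk is at least $p=\frac12-\frac1{2\sqrt n}\ge\frac14$. If its certificate $q$ is at most $3/4$, then $k_1/n\le\mathrm{kl}(p\|q)\le\frac{16}3(q-p)^2$. This gives the claim because $k_1\ge8$. ∎

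For comparison, the mean of $\mathrm{Cert}(Q_0)$ over $M$ is at most $\frac12+D2^{-N}+\sqrt{\log(2\sqrt n/\delta)/(2n)}$. The quantity $k_1$ is at least of order $s\sqrt N$ once $D\ge C\log(nN)$, and of order $ND/\log N$ once $D\ge C\log n\log N$. When $k_1\gg\log(n/\delta)$, the certificate must therefore rise before it can become non-vacuous.

## 5 Numerical illustration

The table evaluates (1) for $n=60000$, width $600$ and initialization variance $1/600$, over the range of prior scales explored by García-Pérez et al. (2025).

| $\sigma$ | $\tau$ | $\lambda$ | $D_*$ |
|---|---|---|---|
| 0.02 | 0.24 | 0.53 | 17 |
| 0.04 | 0.96 | 0.29 | 9 |
| 0.08 | 3.84 | 0.11 | 5 |

These depths are of the same order as those at which they report failure. The comparison is only indicative, since their deep models are convolutional and these sizes are outside the range of Corollary 3.3(a).

As $\tau\to0$, equation (1) gives $\log(1/\lambda)\sim(3\tau/\pi^2)^{1/3}$. For small $\tau$, doubling the critical depth thus requires dividing the prior variance by about eight.

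## 6 Conclusions

Layerwise posteriors pay for carrying the label through the noise of the prior, and in large networks this cost exceeds the sample size at depth $\log n/\log(1/\lambda)$. The results point to two remedies: a prior variance that decreases with depth, and posteriors that couple the layers.

The theorems cover binary classification with fully connected, bias-free ReLU networks and a fixed ratio $\tau$. Their constants are not numerical. The factor $\log N$ between Theorems 3.1 and 3.2 remains open, as do biases, residual connections and ratios $\tau$ that vanish with $n$.

# Appendix

## A Proofs

Under a layerwise posterior, the normalized activations form a Markov chain. The lower bounds rest on the fact that this chain contracts at rate $\sqrt\lambda$ per layer unless a divergence of order $N$ is spent. This is Proposition A.3, which is proved in Appendix B.

### A.1 Tools

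We may assume that all divergences are finite. Since $D\le e^{\sqrt N}$, union bounds over layers preserve estimates of the form $e^{-cN}$. Put
$$\rho=\frac1{1+\tau},\qquad V=1+\frac1\tau,\qquad\Lambda=\frac3{\sqrt\tau}.$$
With probability $1-e^{-cN}$, the **norm event** holds: $\|M_l\|\le\Lambda\sqrt N$ for $2\le l\le D+1$.

We use Gaussian concentration and the Gaussian Poincaré, Bernstein and Hanson–Wright inequalities in their standard forms (Boucheron et al., 2013; Vershynin, 2018). We also use three facts about entropy, in which $\mathcal N$ is a standard Gaussian law.

**(E1)** $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$. In particular, $Q(E)\le(\mathrm{KL}(Q\|P)+\log2)/\log(1/P(E))$.

**(E2)** If $f$ is 1-Lipschitz, then $\mathbb E_Qf\le\mathbb E_{\mathcal N}f+\sqrt{2\,\mathrm{KL}(Q\|\mathcal N)}$. In particular, the mean of $Q$ has squared norm at most $2\,\mathrm{KL}(Q\|\mathcal N)$.

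**(E3)** Let $G$ be a random matrix and $\omega$ a measure on unit vectors with $\int ee^\top d\omega\preceq\alpha I$. Then $\int\mathrm{KL}(Ge\|\mathcal N)\,d\omega(e)\le\alpha\,\mathrm{KL}(G\|\mathcal N)$.

Fact (E3) is the entropy form of the Gaussian Brascamp–Lieb inequality (Carlen et al., 2004; Barthe et al., 2011). The same inequality for relative Fisher information follows from conditional Jensen, and integrating it along the Ornstein–Uhlenbeck flow gives (E3).

For standard Gaussians $g,g'$ with correlation $a$, let $\kappa(a)=2\,\mathbb E\,\phi(g)\phi(g')$. By Cho and Saul (2009),
$$\kappa(a)=\frac{\sqrt{1-a^2}+(\pi-\arccos a)\,a}{\pi},\qquad\kappa'(a)=1-\frac{\arccos a}{\pi}=2\,\mathbb P(g>0,\ g'>0).$$
Put $\psi(q)=\kappa(\rho q)$ on $[-1,1]$. This function is smooth and positive, and $0<\psi'\le\rho$. Writing its unique fixed point $q_*$ as $\rho q_*=\cos\theta$ gives (1), with $\psi'(q_*)=\lambda$.

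### A.2 The chain of activations

**Lemma A.1.** *There is $\beta\in(0,1/2)$ such that, if $|b|\le\Lambda\sqrt N$, $E$ is a subspace of dimension at most $\beta N$ and $g$ is standard Gaussian, then*
$$\mathbb P\big(\mathrm{dist}(\phi(b+g),E)\le\beta\sqrt N\big)\le e^{-cN}.$$

*Proof.* The coordinates of $\phi(b+g)$ are independent with variances at most 1. At least half of them have $|b_i|\le2\Lambda$, and hence variance at least some $c_0>0$. So $\mathbb E\,\mathrm{dist}^2\ge(c_0/2-\beta)N$. The distance is 1-Lipschitz in $g$. For small $\beta$ its mean is therefore at least $2\beta\sqrt N$, and concentration finishes the proof. ∎

The **reset chain** is $u_0=x$, $z_l=W_lu_{l-1}$, $u_l=\phi(z_l)/|\phi(z_l)|$, with $u_l=e_1$ if $\phi(z_l)=0$. Its output is $W_{D+1}u_D$. If a reset occurs, the network outputs zero and errs. Otherwise the two outputs have the same sign. Writing $\pi(x)=Q(W_{D+1}u_D>0)$, we get
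$$\mathrm{Adv}(Q)\le\operatorname{avg}_{(x,x')}\big[\pi(x)-\pi(x')\big],\tag{3}$$
where the average is over positive examples $x$ and negative examples $x'$.

Call $z$ **alive** if $|\phi(z)|>\beta\sqrt N$. Let $\nu(z)$ be the unit vector in the direction of
$$\phi(z)+\big(\beta\sqrt N-|\phi(z)|\big)_+e_1.$$
The displayed vector is 2-Lipschitz in $z$ and has norm at least $\beta\sqrt{N/2}$. So $\nu$ is $C/\sqrt N$-Lipschitz. The **smooth chain** uses $u_l=\nu(z_l)$.

A **run** is a set of consecutive hidden layers. Its divergence $k$ is the sum of the divergences $k_l$ of its layers. A run may start from any unit vector. When it begins with layer 1, we only use starts and tangent vectors in a plane on which $M_1$ has norm at most $\Lambda\sqrt N$.

The two chains agree while all pre-activations are alive. On the norm event, Lemma A.1 and (E1) give
$$Q(\text{the two chains differ on the run})\le C(k+1)/N.\tag{4}$$
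From now on, states refer to the smooth chain unless stated otherwise. Let $\Gamma_l$ be the Jacobian of $\nu$ at $z_l$. It has norm at most $C/\sqrt N$, and its range is orthogonal to $u_l$.

**Lemma A.2.** *Consider a run with start $u$ and final state $u_{\rm end}$, a tangent vector $v\perp u$, and $F\in C^1(\mathbb R^N)$. For layerwise $Q$,*
$$\partial_v\,\mathbb EF(u_{\rm end})=\mathbb E\big[\nabla F(u_{\rm end})\cdot\bar Jv\big],\qquad\bar J=\prod_l\Gamma_l(M_l+\bar G_l),$$
*with later layers on the left. Here $\bar G_l$ is a function of $(u_{l-1},z_l)$, and $\mathbb E[\|\bar G_l\|_F^2\mid u_{l-1}]\le2k_l$.*

*Proof.* Each $z_l$ has a density, so almost surely $u_{\rm end}$ has derivative $\big(\prod_l\Gamma_lW_l\big)v$. The difference quotients are dominated by a multiple of $\prod_l\|W_l\|$, which is integrable. So we may differentiate under the expectation.

Each $W_l$ in this product acts on a vector orthogonal to $u_{l-1}$. Given all the pre-activations, the layers remain independent, and $W_l$ is conditioned only on $W_lu_{l-1}=z_l$. Taking conditional expectations gives the formula, with
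$$\bar G_l=\mathbb E\big[G_l(I-u_{l-1}u_{l-1}^\top)\mid u_{l-1},z_l\big].$$
Under the prior, the restriction of $G_l$ to $u_{l-1}^\perp$ is standard Gaussian and independent of $z_l$. By the chain rule, its conditional divergence under $Q$ has mean at most $k_l$. Now apply (E2). ∎

**Proposition A.3.** *Fix $\tau$ and $\lambda_+\in(\lambda,1)$. There are constants $c_1,R$ and a set of **regular** centres $M$, of probability $1-e^{-cN}$ and contained in the norm event, with the following property. For a run of $T$ layers with any start and unit tangent $v$, there are a random object $\Xi$ and random vectors $Y,Y^0$ such that, for every layerwise $Q$:*

1. *$\partial_v\mathbb EF(u_{\rm end})=\mathbb E[\nabla F(u_{\rm end})\cdot Y]$ for every $F\in C^1$.*
2. *$Y^0$ is a function of $\Xi$ and the centres of the run, and this function does not depend on $Q$. The law of $\Xi$ under $Q_0$ depends only on the start and these centres. The laws of $\Xi$ under $Q$ and $Q_0$ have divergence at most $Rk$.*
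3. *If $M$ is regular and $k\le c_1N$, then*
$$\mathbb E|Y|^2+\mathbb E|Y^0|^2\le C\lambda_+^T,\qquad\mathbb E|Y-Y^0|^2\le C\,\frac kN\,\lambda_+^T.$$

To apply this to discontinuous tests, we show that a posterior cannot remove all the noise from a layer.

**Lemma A.4.** *On the norm event, let $u,u'$ be the final states of a nonempty run from two starts. Let $W=M+G$ be the next layer, and let $k$ be the divergence of the run together with this layer. There are a deterministic orthogonal projector $\Pi$ and a $C^1$, 1-Lipschitz function $\sigma\ge c$ with the following property. For every measurable $f$ with values in $[0,1]$, the function*
$$F(a)=\mathbb E\,f\big((M+G\Pi)a+\sigma(a)g\big),$$
*where $g$ is an independent standard Gaussian vector, satisfies*
$$|\mathbb Ef(Wu)-\mathbb EF(u)|\le C\sqrt{(k+1)/N}.$$
*The same bound holds for $u'$.*

*Proof.* Let $\Pi$ project onto the eigenvectors of $\mathbb Euu^\top+\mathbb Eu'u'^\top$ with eigenvalue above $2/(\beta N)$. Its rank is at most $\beta N$. Put $\beta'=\beta/(\Lambda+2)$. By Lemma A.1 and (E1), the event $\{|(I-\Pi)u|\ge\beta'\}$ fails with probability at most $C(k+1)/N$.

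On this event, let $e$ be the direction of $(I-\Pi)u$. Its law $\omega$, restricted to the event, satisfies $\int ee^\top d\omega\preceq(C/N)I$. Apply (E3), conditionally on $G\Pi$, to the restriction of $G$ to the kernel of $\Pi$. This gives
$$\int\mathrm{KL}\big((G\Pi,Ge)\,\|\,(G\Pi,g)\big)\,d\omega(e)\le Ck/N.$$
Since $u$ is independent of $G$, Pinsker's inequality lets us replace $Ge$ by $g$ at a cost $C\sqrt{k/N}$.

Finally, set $\sigma(a)=\chi(|(I-\Pi)a|)$, where $\chi(r)=r$ for $r\ge\beta'$ and $\chi(r)=(r^2+\beta'^2)/(2\beta')$ otherwise. This proves the claim for $k\le N$, and it is trivial for $k>N$. ∎

### A.3 Proof of Theorem 4.1

Fix $\lambda_+\in(\lambda,1)$ and let $M$ be regular. Choose $T=O(\log N)$ with $\lambda_+^{(T-1)/2}\le1/N$. Consider a run of $T$ layers among layers $2,\dots,D$, with divergence $k\le c_1N$, and two arbitrary starts.

Apply Lemma A.4 with the last layer of the run as $W$. The derivatives of $\mathbb Ef(b+\sigma g)$ in $b$ and in $\sigma$ are bounded by $1/\sigma$ and $\sqrt{2N}/\sigma$. Also $\mathbb E\|M+G\Pi\|\le C\sqrt N$ by (E2). So $|\nabla F|\le C\sqrt N$.

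Integrate Proposition A.3, for the first $T-1$ layers, along a geodesic between the starts. The two values of $\mathbb EF$ differ by at most $C/\sqrt N$. By Lemma A.4 and (4), the two laws of the final state of the reset chain are within total variation distance
$$C\sqrt{(k+1)/N}.$$
After increasing $C$, this also holds when $k>c_1N$.

For large $C_0$, layers $2,\dots,D$ contain $s$ disjoint runs of this length. At least $s/2$ of them have $k\le2\,\mathrm{KL}(Q\|Q_0)/s$. The largest total variation distance between two rows of a Markov kernel is submultiplicative under composition. Multiplying the bounds for these runs bounds $|\pi(x)-\pi(x')|$ for all $x,x'$, and (3) finishes the proof. ∎

### A.4 Proof of Theorem 3.1

Write $k=\mathrm{KL}(Q\|Q_0)$ and $\lambda_+=\lambda+\varepsilon$. We first prove
$$\mathrm{Adv}(Q)\le C\sqrt{k+\log(2/\eta)}\,\big(\lambda_+^{D/2}+N^{-1/2}\big).\tag{5}$$
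We may assume that $k\le c_1N$ and that $M$ is regular.

For each pair $(x,x')$ in (3), fix a geodesic joining them. The norm of $M_1$ on its plane exceeds $\Lambda\sqrt N$ with probability at most $e^{-cN}$. By Markov's inequality, with probability $1-e^{-cN/2}$ such pairs form a fraction at most $e^{-cN/2}$. Their contribution to (3) is negligible.

For any other pair, apply Lemma A.4 to the output layer with $f=\mathbf 1_{(0,\infty)}$. Write $m=M_{D+1}^\top$ and view the output noise $G$ as a vector. With $\Phi$ the Gaussian distribution function,
$$F(u)=\mathbb E\,\Phi(\zeta),\qquad\zeta=\frac{(m+\Pi G)\cdot u}{\sigma(u)},\qquad\nabla F(u)=\frac{\mathbb E[\Phi'(\zeta)(m+\Pi G-\zeta\nabla\sigma(u))]}{\sigma(u)}.$$
Both $\Phi'(\zeta)$ and $\zeta\Phi'(\zeta)$ are bounded. By (E2), $\mathbb E|G\cdot e|\le1+\sqrt{2k}$ for all unit vectors $e$. Hence $\nabla F(u)=\alpha(u)m+b(u)$ with $|\alpha|\le C$ and $|b|\le C\sqrt{k+1}$.

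Let $X=m\cdot Y^0/|Y^0|$, with $X=0$ if $Y^0=0$. At each point of the geodesic, Proposition A.3 and $|m|\le\Lambda\sqrt N$ give
$$\begin{aligned}|\partial_v\mathbb EF(u_D)|&\le C\,\mathbb E|m\cdot Y^0|+C|m|\,\mathbb E|Y-Y^0|+C\sqrt{k+1}\;\mathbb E|Y|\\&\le C\lambda_+^{D/2}\big(\sqrt{\mathbb E_QX^2}+\sqrt{k+1}\big).\end{aligned}$$

Under the prior and averaged over $M$, the vector $m$ is independent of $Y^0$. So $\mathbb Ee^{\tau X^2/4}\le\sqrt2$. Let $Z(M)$ be the average of $\mathbb E_{Q_0}e^{\tau X^2/4}$ over all pairs and over the points of their geodesics. It does not depend on $Q$, and $Z(M)\le\sqrt2/\eta$ with probability at least $1-\eta$. On this event, (E1) and Jensen's inequality give, for every $Q$,
$$\operatorname{avg}\mathbb E_QX^2\le\frac4\tau\Big(Rk+\log\frac{\sqrt2}\eta\Big).$$
Integrating along the geodesics and adding the errors from (4) and Lemma A.4 proves (5).

Let $s$ be as in Theorem 4.1. If $s<2$, then $N+ND/\log N\le CN$, and (5) proves the theorem.

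If $s\ge2$, then $N+ND/\log N\le CNs$, so it suffices to show $\mathrm{Adv}(Q)\le C\sqrt{(k+1)/(Ns)}$. Put $a=C_0(k+s)/(Ns)$. If $a>1/2$, then $k\ge cNs$ and the bound is trivial. Otherwise Theorem 4.1 applies, and
$$a^{s/2}\le2^{1-s/2}a\le C\,\frac{k+1}{Ns}.\qquad∎$$

### A.5 Proof of Theorem 3.2

**A posterior with divergence $CND$.** Let $e=e_1-e_2$ and $A=24\sqrt{VN}$. Shift the mean of the first layer by $(A/\gamma)ew^\top$, that of each other hidden layer by $Aee^\top$, and that of the output layer by $Ae^\top$. The divergence is at most $CND$.

Fix an example $(x,y)$. With probability $1-e^{-cN}$ over $M$ and the noise, $|(M_1+G_1)x|$ and all later norms $\|M_l+G_l\|$ are at most $A/8$. Suppose that a pre-activation is within $A/8$ of $aye$ for some $a\ge A/2$. The normalized activation $u$ then satisfies
$$y\,e\cdot u\ge\frac{a-\sqrt2A/8}{a+A/8}\ge\frac12.$$
So the next pre-activation has the same form. The first one has this form by the margin assumption. By induction, the output has the correct sign. Markov's inequality gives the claim about $\mathrm{err}_\pm$.

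**A posterior with divergence $C(\lambda-\varepsilon)^{-D}$.** We may assume $(\lambda-\varepsilon)^{-D}\le ND$, so that $D\le C\log N$. Terms of size $C^De^{-cN}$ are then negligible. Choose $\lambda_-<\lambda<\lambda_+<1$ so that $\omega:=\lambda_+/\lambda_-^2<1/(\lambda-\varepsilon)$. Then $D\omega^D/N\le N^{-c}$.

Keep the hidden layers at the prior. Averaged over $M$, the smooth chain agrees with the network except with probability $e^{-cN}$. Let $\mu(x)=\mathbb E[u_D\mid M]$ for the input $x$.

*Step 1: the mean kernel.* Run two inputs with the same $M$ and independent noise, and average over $M$. The inner products of their states form a Markov chain with $q_0=x\cdot x'$ and
$$q_l=\nu(g_l)\cdot\nu\big(\rho q_{l-1}g_l+\sqrt{1-\rho^2q_{l-1}^2}\;g_l'\big),$$
where $g_l,g_l'$ are independent $\mathcal N(0,VI)$ vectors. So $\mathbb E\,\mu(x)\cdot\mu(x')=H(x\cdot x')$, where $H(q_0)=\mathbb Eq_D$. The derivative $b_l=\partial q_l/\partial q_{l-1}$ is bounded in absolute value by $C(|g_l|+|g_l'|)/\sqrt N$, and $H'=\mathbb E\prod_lb_l$.

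When both arguments $z,z'$ of $\nu$ are alive, $q_l=S_1/\sqrt{S_2S_3}$. Here $S_1,S_2,S_3$ are the coordinate averages of $\phi(z)\phi(z')$, $\phi(z)^2$ and $\phi(z')^2$. Their conditional means are $V\psi(q_{l-1})/2$, $V/2$ and $V/2$. These quantities and their derivatives in $q_{l-1}$ are averages of i.i.d. subexponential variables.

By Bernstein's inequality, for any fixed $\xi>0$, with probability $1-e^{-cN}$ all layers satisfy
$$|q_l-\psi(q_{l-1})|\le\xi,\qquad|b_l-\psi'(q_{l-1})|\le\xi.$$
For small $\xi$, this gives $q_l,b_l\ge c$. Since $\psi$ is a contraction, it also gives $|b_l-\lambda|\le C(\xi+\rho^l)$. The exceptional event contributes at most $C^De^{-cN}$ by Cauchy–Schwarz. Thus, on $[-1,1]$,
$$H\ge c,\qquad c\lambda_-^D\le H'\le C\lambda_+^D.\tag{6}$$

*Step 2: fluctuations.* Let $M$ be regular and $e$ a unit vector. By Proposition A.3 with $Q=Q_0$, the map $z_l\mapsto\mathbb E[e\cdot u_D\mid z_l,M]$ is $C/\sqrt N$-Lipschitz. Applying Poincaré's inequality to each martingale increment gives
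$$\operatorname{Var}(e\cdot u_D\mid M)\le CD/N.\tag{7}$$
The same Lipschitz bound shows that the derivative of $M_l\mapsto\mu(x)$ has norm at most $C/\sqrt N$, with the Frobenius norm on $M_l$. For general $M$, bounding each later layer by its operator norm shows that this derivative has fourth moment at most $C^D$. So irregular centres contribute negligibly to Poincaré's inequality in $M$.

*Step 3: the output layer.* Let $X$ be uniform on the unit sphere of $\mathbb R^d$, and define
$$\bar\mu=\mathbb E_X\mu(X),\qquad\tilde\mu(x)=\mu(x)-\bar\mu,\qquad a=\mathbb E_X[(w\cdot X)\tilde\mu(X)].$$
Put $h=\mathbb E[X_1H(X_1)]$. By (6), $h\ge c\lambda_-^D$. Rotation invariance and (6) give
$$\mathbb E\,a\cdot\tilde\mu(x)=h\,w\cdot x,\quad\mathbb E\,\bar\mu\cdot\tilde\mu(x)=0,\quad\mathbb E|\bar\mu|^2\ge c,\quad\mathbb E|a|^2+\mathbb E|\tilde\mu(x)|^2\le C\lambda_+^D.$$
By Step 2 and Poincaré's inequality in $M$,
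$$\operatorname{Var}(a\cdot\tilde\mu(x))\le CD\lambda_+^D/N,\qquad\operatorname{Var}(\bar\mu\cdot\tilde\mu(x))+\operatorname{Var}(|\bar\mu|^2)\le CD/N.$$

Let $a^\perp$ be the component of $a$ orthogonal to $\bar\mu$. Using also (7),
$$\begin{aligned}a^\perp\cdot u_D&=a\cdot\tilde\mu(x)-\frac{(a\cdot\bar\mu)(\bar\mu\cdot\tilde\mu(x))}{|\bar\mu|^2}+a^\perp\cdot(u_D-\mu(x))\\&=h\,w\cdot x+O_{\mathbb P}\Big(\sqrt{D\lambda_+^D/N}\Big),\end{aligned}$$
uniformly in $x$. The error divided by $h$ is $O_{\mathbb P}(\sqrt{D\omega^D/N})=o_{\mathbb P}(1)$.

Shift the mean of the output layer by $C_1a^\perp/(h\gamma)$. The expected divergence is at most $CC_1^2\omega^D$. Averaged over $M$, the unshifted output is $\mathcal N(0,V)$, while the shift adds at least $C_1-o_{\mathbb P}(1)$ in the direction of the label. For large $C_1$ and $N$, each example is therefore misclassified with probability at most $\eta^2/4$. Markov's inequality, applied to the two class errors and to the divergence, completes the proof. ∎

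### A.6 Proof of Proposition 3.4

Run both inputs through the same weights and average over $M$. Let $\alpha_l\le\pi/2$ be the angle between their activations. The next pre-activations are $z$ and $z'=z\cos\alpha_l+g\sin\alpha_l$, where $z,g$ are independent $\mathcal N(0,VI)$ vectors.

With probability $1-e^{-cN}$, we have $|z'|\le C\sqrt N$, and each of the sets
$$\{i:z_i\in[1,2],\ g_i\in[0,1]\},\qquad\{i:z_i\in[1,2],\ g_i\ge4\}$$
has at least $cN$ elements. The ratios $z_i'/z_i$ on the two sets are separated by at least $\sin\alpha_l$. So $\phi(z')$ is at distance at least $c\sqrt N\sin\alpha_l$ from the line spanned by $\phi(z)$. This gives $\sin\alpha_{l+1}\ge c\sin\alpha_l$, and hence $\alpha_D\ge c^D$.

The projection of $M_{D+1}$ on the plane of the two final activations has norm at most $C$ with probability $1-\eta/4$. In that plane, the output weights that classify both inputs correctly form a wedge of angle $\alpha_D$. This wedge then has prior mass at least $c\alpha_D$.

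By Markov's inequality, with probability $1-\eta$ over $M$, the event that both inputs are classified correctly has $Q_0$-probability at least $e^{-CD}$. Let $Q$ be $Q_0$ conditioned on this event. ∎

## B Derivation of the contraction rate

This appendix proves Proposition A.3. Along a single path, the product $\prod_l\Gamma_lM_l$ shrinks squared lengths only by about $\rho>\lambda$ per layer. The smaller rate appears after averaging over paths. We realize this average with finitely many conditionally independent copies of the path, a device familiar from the theory of spin glasses.

Choose $\varepsilon>0$ with $\lambda+3\varepsilon<\lambda_+$. The integers $t,R,r$ below are constants, chosen in that order.

### B.1 Copies of the path

A **cell** consists of $t$ consecutive layers among layers $2,\dots,D$, and a **block** consists of $r$ consecutive cells. Split the run into blocks and at most $rt$ leftover layers. Within a cell, number the layers $1,\dots,t$.

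The **skeleton** consists of $z_1$ and $z_t$ in each cell, together with the pre-activations of the leftover layers. Given the skeleton, the interiors $(z_2,\dots,z_{t-1})$ of different cells are independent, by the Markov property. Draw $R$ conditionally independent copies of each interior. Let $\Xi$ consist of the skeleton and all the copies. By the chain rule, the laws of $\Xi$ under $Q$ and $Q_0$ have divergence at most $Rk$. Given the past, the law of a cell and its copies depends only on the incoming state.

For each cell, average the product $\prod_l\Gamma_l(M_l+\bar G_l)$ over the $R$ copies. Multiply these averages and the factors of the leftover layers in order, and apply the result to $v$. This defines $Y$. Define $Y^0$ in the same way with every $\bar G_l$ removed.

Conditional independence gives $\mathbb E[Y\mid\text{skeleton}]=\mathbb E[\bar Jv\mid\text{skeleton}]$. The final state is a function of the skeleton, so Lemma A.2 gives part 1 of the proposition. Part 2 holds by construction.

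The factor of a cell in $Y^0$ is $BM_1$, where
$$B=\frac1R\sum_{i=1}^RJ^{(i)},\qquad J=\Gamma_tM_t\cdots\Gamma_2M_2\Gamma_1,$$
and $J^{(i)}$ is $J$ evaluated on copy $i$. On the norm event, $\|J\|$ and $\|B\|$ are at most $C/\sqrt N$.

Uniformity in the start will come from the following elementary bound, valid for $|b|\le\Lambda\sqrt N$:
$$\frac{d\,\mathcal N(b,I)}{d\,\mathcal N(0,VI)}\le V^{N/2}e^{\tau|b|^2/2}\le e^{CN}.\tag{8}$$

### B.2 One cell

**Lemma B.1.** *For every sufficiently large $t$ there is $R$ such that, with probability $1-e^{-cN}$ over the centres of a cell, every incoming state satisfies*
$$Q_0\big(\|B\|_F^2>2\tau(\lambda+\varepsilon)^t\big)\le e^{-cN}.$$

*Proof.* Consider two distinct copies, and mark the second with primes. Let $A_l$ be the diagonal matrix with entries $\mathbf 1\{z_{l,i}>0\}$, and put
$$a_l=\frac{\operatorname{tr}(A_lA_l')}{\tau\max(|\phi(z_l)|,\beta\sqrt N)\max(|\phi(z_l')|,\beta\sqrt N)}\le\frac1{\tau\beta^2}.$$

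*Step 1: comparison with independent paths.* Assume the norm event and condition on $z_1$. Relative to two independent interiors $\iota,\iota'$, the two copies have density
$$\int\frac{p(z\mid\iota)\,p(z\mid\iota')}{p(z)}\,dz,$$
where $p$ denotes densities of $z_t$. The two factors in the numerator are the densities of $\mathcal N(b,I)$ and $\mathcal N(b',I)$, with $|b|,|b'|\le\Lambda\sqrt N$. The denominator is a mixture of such densities, with mean $\bar b$.

By Jensen's inequality, $p(z)$ is at least $e^{\bar b\cdot z-\Lambda^2N/2}$ times the standard Gaussian density. The integral is therefore at most
$$\exp\big(|b+b'-\bar b|^2/2+\Lambda^2N/2\big)\le e^{5\Lambda^2N}.$$

Define a reference law by drawing $z_2,z_2'$ independently from $\mathcal N(0,VI)$ and continuing them as independent prior chains. By (8), for every $z_1$, the two copies have density at most $e^{C_2N}$ relative to this law. The constant $C_2$ depends only on $\tau$.

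*Step 2: the product of the $a_l$.* Average the reference law over $M$. Put $q_1=0$ and $q_l=u_l\cdot u_l'$ for $2\le l<t$. Given the past, the coordinates of $(z_l,z_l')$ are i.i.d. centred Gaussian pairs with variance $V$ and correlation $\rho q_{l-1}$.

Call layer $l$ typical if
$$|q_l-\psi(q_{l-1})|\le\xi\quad\text{and}\quad|a_l-\psi'(q_{l-1})|\le\xi.$$
By Bernstein's inequality and the identity $\tau V=1/\rho$, a layer is atypical with conditional probability at most $e^{-c_\xi N}$. Here $c_\xi$ does not depend on $t$.

Suppose that at most $j$ layers are atypical. Since $\psi$ is a $\rho$-contraction, $\sum_l|q_l-q_*|\le C_3(1+j+\xi t)$. Since $\psi'$ is Lipschitz and the $a_l$ are bounded, the inequality of arithmetic and geometric means gives
$$\prod_{l=1}^ta_l\le\Big(\lambda+C_4\,\xi+C_4\,\frac{1+j}t\Big)^t.$$
The constants $C_3,C_4$ depend only on $\tau$. Choose $\xi$ with $C_4\xi\le\varepsilon/2$, then $j$ with $jc_\xi\ge C_2+3$, and then $t$ with $C_4(1+j)/t\le\varepsilon/2$.

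The event $\prod_la_l>(\lambda+\varepsilon)^t$ has averaged reference probability at most $2^te^{-jc_\xi N}\le e^{-(C_2+2)N}$. By Markov's inequality, with probability $1-e^{-N}$ over $M$ its reference probability is at most $e^{-(C_2+1)N}$. By Step 1, its probability for the two copies is then at most $e^{-N}$, for every $z_1$.

*Step 3: traces.* Fix arbitrary diagonal 0–1 matrices $A_l,A_l'$, and set $P_1=A_1$ and $P_l=A_lM_lP_{l-1}$. With $Z=P_{l-1}P_{l-1}'^\top$,
$$\operatorname{tr}(P_lP_l'^\top)=\operatorname{tr}(A_l'A_lM_lZM_l^\top).$$
Given the earlier centres, this is a quadratic form in the $N^2$ entries of $M_l$. Its mean is $\tau^{-1}\operatorname{tr}(A_lA_l')\operatorname{tr}Z$. If the earlier centres obey their norm bounds, its matrix has operator norm at most $CN^{l-2}$ and Frobenius norm at most $CN^{l-1}$. By Hanson–Wright, a deviation of any fixed multiple of $N^l$ has probability at most $2e^{-cN^2}$.

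Take a union bound over the $4^{tN}$ choices of diagonal matrices and use induction on $l$. For any fixed $\xi'>0$, with probability $1-e^{-cN}$, all choices satisfy
$$\Big|\operatorname{tr}(P_tP_t'^\top)-\tau^{-(t-1)}\prod_{l=1}^t\operatorname{tr}(A_lA_l')\Big|\le\xi'N^t.$$

By Lemma A.1, all pre-activations in the cell are alive with $Q_0$-probability $1-e^{-cN}$. In that case $\Gamma_l=(I-u_lu_l^\top)A_l/|\phi(z_l)|$. So $J$ differs from $P_t/\prod_l|\phi(z_l)|$ by a matrix of rank at most $t$, and both matrices have norm at most $C/\sqrt N$. It follows that
$$\operatorname{tr}(JJ'^\top)\le\tau\prod_la_l+\xi'\beta^{-2t}+C/N.$$
Also $\|J\|_F^2\le C$, with $C$ independent of $R$. Summing over pairs of copies and using Step 2,
$$\|B\|_F^2\le\tau(\lambda+\varepsilon)^t+C/R+\xi'\beta^{-2t}+C/N$$
with $Q_0$-probability $1-e^{-cN}$. Take $R$ large and $\xi'$ small. ∎

### B.3 One block

Put $m_0^2=2(\lambda+\varepsilon)^t$, and take $t$ large enough that also $4m_0^2<(\lambda+2\varepsilon)^t$. The factor of a block in $Y^0$ is
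$$U^0=B_rM^{(r)}\cdots B_1M^{(1)},$$
where $M^{(i)}$ is the first centre of cell $i$. The matrices $M^{(i)}$ turn the Frobenius bound of Lemma B.1 into a bound on the operator norm.

**Lemma B.2.** *For large $r$, with probability $1-e^{-cN}$ over the centres of a block, every incoming state satisfies*
$$Q_0\big(\|U^0\|^2>(\lambda+2\varepsilon)^{rt}\big)\le e^{-cN}.$$

*Proof.* First draw the initial pre-activation of the block from $\mathcal N(0,VI)$, and average over $M$. Condition on $\Xi$ and on all centres other than the $M^{(i)}$. This fixes every $B_i$.

For $i\ge2$, the matrix $M^{(i)}$ affects $\Xi$ only through $M^{(i)}u$, where $u$ is the incoming state of cell $i$. That state is independent of $M^{(i)}$. So under the conditioning, the restrictions of the $M^{(i)}$ to the corresponding spaces $u^\perp$ are independent centred Gaussian matrices with entry variance $1/\tau$. The range of $B_{i-1}$ lies in this space, because all copies of cell $i-1$ share their last pre-activation.

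Let $\mathcal G$ be the event that every $B_i$ satisfies $\|B_i\|_F^2\le\tau m_0^2$ and $\|B_i\|\le C/\sqrt N$. It is determined by the conditioning. On $\mathcal G$, apply $B_1$ and then $B_2M^{(2)},\dots,B_rM^{(r)}$ to a fixed unit vector.

Given the previous steps, step $i\ge2$ multiplies the length by a variable distributed as $|B_ig|/\sqrt\tau$, with $g$ standard Gaussian. This variable has mean at most $m_0$ and is $C/\sqrt N$-Lipschitz in $g$. Multiplying the resulting sub-Gaussian moment bounds shows that the sum of these $r-1$ factors exceeds $2m_0(r-1)$ with probability at most $e^{-c_2(r-1)N}$. Here $c_2$ does not depend on $r$. Outside this event, the product of the factors is at most $(2m_0)^{r-1}$.

Take a union bound over a $1/2$-net of the sphere with at most $5^N$ points. The event
$$\mathcal G\cap\big\{\|B_rM^{(r)}\cdots M^{(2)}B_1\|>C(2m_0)^{r-1}/\sqrt N\big\}$$
has averaged probability at most $5^Ne^{-c_2(r-1)N}$, with $C$ independent of $r$.

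For large $r$, Markov's inequality and (8) show that, with probability $1-e^{-cN}$ over $M$, this event has $Q_0$-probability at most $e^{-N}$ for every incoming state. Lemma B.1 controls the failure of $\mathcal G$. Outside both events, $\|U^0\|\le C\Lambda(2m_0)^{r-1}$. This is at most $(\lambda+2\varepsilon)^{rt/2}$ for large $r$. ∎

### B.4 From the prior to the posterior

Call $M$ regular if the norm event holds and the conclusion of Lemma B.2 holds for every possible block. This has probability $1-e^{-cN}$. Let $M$ be regular, let $k\le c_1N\le N$, and let $U$ be the factor of a block in $Y$. The estimates below hold for every incoming state.

We always have $\|U^0\|\le C$. By Lemma B.2, (E1) and the divergence bound $Rk$,
$$\mathbb E_Q\|U^0\|^2\le(\lambda+2\varepsilon)^{rt}+C(k+1)/N.$$

The difference $U-U^0$ is an average over the choices of one copy in each cell. Each term is distributed as
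$$\prod_l\Gamma_l(M_l+\bar G_l)-\prod_l\Gamma_lM_l$$
along a path of the chain. Telescoping, with $\|\Gamma_l\|\le C/\sqrt N$ and the conditional moment bound of Lemma A.2, gives
$$\mathbb E_Q\|U-U^0\|^2\le Ck/N.$$
For small $c_1$, both $\mathbb E_Q\|U\|^2$ and $\mathbb E_Q\|U^0\|^2$ are therefore at most $(\lambda+3\varepsilon)^{rt}$.

A leftover layer multiplies second moments by at most $C$, and its two versions differ by at most $Ck/N$ in mean square. For layer 1, this uses the bound $|M_1v|\le\Lambda\sqrt N$. Conditioning successively along the run gives
$$\mathbb E|Y|^2+\mathbb E|Y^0|^2\le C(\lambda+3\varepsilon)^T.$$
Telescoping over the blocks and leftover layers gives
$$\mathbb E|Y-Y^0|^2\le CT^2\,\frac kN\,(\lambda+3\varepsilon)^T.$$
Since $\lambda+3\varepsilon<\lambda_+$, this proves part 3 of Proposition A.3. ∎
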